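# Consistent feature selection for tanh networks when the features are functions of one another

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs of a regression model are often tied by exact relations: one feature is a power, a ratio or a learned transform of the others. The consistency theorems for the Adaptive Group Lasso in neural networks exclude such data, because they require an input density. We show that hyperbolic tangent networks do not need one. Suppose the features are computed from a continuous latent vector, possibly a single number, by finitely many algebraic operations and meromorphic functions. Then, at every depth and width, the Adaptive Group Lasso is consistent for all generating networks if and only if the covariance matrix of the features is nonsingular. The reason is an identity theorem: two tanh networks of equal depth that agree on an arc of such a curve agree on its whole affine hull. For algebraic relations and minimal networks, the weights are also estimable at the parametric rate. Examples show that the identity theorem fails for a softplus relation and for the arctangent activation.

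## 1 Introduction

Tables of features are rarely free of exact relations. Weight and height are recorded next to the body mass index, a variable is entered with its powers, and many coordinates may be decoded from a few latent factors. Take $X=(T,T^2,T^3,\sin T)$ with $T$ uniform on $[0,1]$, and let the response come from a neural network that reads only some of these inputs. Each input determines the other three, so conditional independence cannot tell us which ones are read. Can the Adaptive Group Lasso?

For linear models, the adaptive lasso needs only a nonsingular design (Zou, 2006). For networks, much more has been assumed. Dinh and Ho (2020a) proved selection consistency for irreducible tanh networks with one hidden layer, starting from either the empirical risk minimizer (ERM) or the Group Lasso. They point out that the problem is ill-defined if networks with different input supports can compute the same map. Dinh and Ho (2020b) treated deep analytic networks. Both papers require a positive input density, and the second describes this condition as essential to its proof.

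The identifiability theory behind these results has the same restriction. Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) identify a tanh network from its values on all of $\mathbb R^d$, or equivalently on an open set. Nonsingularity of the Fisher information is known in that setting as well (Fukumizu, 1996; Bioli et al., 2026; Grohs and Trödler, 2026). Grohs and Trödler also show that almost every sufficiently large finite sample from an open set identifies the network. This says nothing about a prescribed curve, which is a null set. Nor is it enough to consider generic weights, since a network with unused inputs or spare nodes is not generic.

In this paper, we prove that the condition from the linear model is also the right one for tanh networks, over a large class of input laws that we call *tame*. The class contains the laws with a positive density and the example above. It also contains the output laws of decoders built from tanh, SiLU, GELU, softmax and layer normalization. The main step is an identity theorem on curves that holds for all weights (Theorem 2.6). It yields a necessary and sufficient condition for consistent selection (Theorem 4.4) and is complemented by a parametric rate for algebraic relations (Theorem 4.6).

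The proof combines several known ideas. Continuing a network analytically off a closed countable set goes back to Fefferman (1994). In place of his analysis of poles, we use a many-valued form of the theorem of Borel (1897) on sums of exponentials. The parametric rate uses the theorem of Ax (1971). The passage from identifiability to selection follows Dinh and Ho (2020a,b).

## 2 Mathematical framework

### 2.1 Generating model

Fix $d\ge2$ inputs, a depth $L\ge1$ and the widths of the hidden layers. The network is

$$
h^0(x)=x,\qquad h^l(x)=\tanh\big(W^lh^{l-1}(x)+b^l\big),\qquad f_\alpha(x)=w\cdot h^L(x)+b .
$$

The vector $\alpha$ of all weights and biases ranges over a cube $\mathcal W=[-B,B]^D$ with $B\ge1$. We write $\alpha^{[k]}$ for the $k$-th column of $W^1$. The data are $n$ independent copies of $(X,Y)$, where

$$
Y=f_{\alpha^*}(X)+\epsilon,\qquad \alpha^*\in\mathcal W .
$$

The input $X$ is bounded, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

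Input $k$ is *significant* if $f_{\alpha^*}$, as a function on $\mathbb R^d$, depends on $x_k$. Let $S$ be the set of significant inputs. An estimate $\alpha$ selects the set $\{k:\alpha^{[k]}\ne0\}$. A procedure is *consistent* if it selects $S$ with probability tending to one.

A network is *minimal* if its map on $\mathbb R^d$ is nonconstant and cannot be computed at the same depth with fewer hidden nodes. It is *irreducible* if both of the following hold:

- every hidden node has nonzero incoming and outgoing weight vectors;
- no two nodes of a layer have the same incoming weights and bias up to a common sign.

For $L=1$ the two notions coincide (Sussmann, 1992). We assume neither unless we say so.

### 2.2 Tame inputs

Let $\hat{\mathbb C}$ be the Riemann sphere.

**Definition 2.1.** An analytic function $g$ on an open interval $I$ is *tame* if there is a closed countable set $E\subset\hat{\mathbb C}$ such that the germ of $g$ at a point of $I\setminus E$ continues analytically along every path in $\hat{\mathbb C}\setminus E$, with only finitely many branches.

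An analytic arc $x:I\to\mathbb R^d$ is *tame* if its coordinates are tame, and *algebraic* if they are algebraic functions. The law of $X$ is *tame* (or *algebraic*) if its support contains a tame (or algebraic) arc with the same affine hull as the support.

Removing a closed countable set does not disconnect a plane domain. Hence the base point is irrelevant and $E$ may be enlarged. Finitely many tame functions become single-valued and holomorphic on a common connected, finite, unbranched covering $\pi:\mathcal S\to\hat{\mathbb C}\setminus E$. Analytic identities between them on $I$ persist on $\mathcal S$.

The next two lemmas, proved in the Appendix, supply examples.

**Lemma 2.2.** *The tame functions on $I$ include the polynomials and are closed under the following operations:*

- *(a) taking sums and products;*
- *(b) passing to an analytic solution $h$ of $\sum_i a_ih^i=0$, where the $a_i$ belong to the class and are not all identically zero;*
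- *(c) passing from $g$ to $\psi\circ g$, where $\psi$ is meromorphic on $\mathbb C$ and has no pole in the range of $g$.*

**Lemma 2.3.** *Let $T$ take values in a connected open set $U\subset\mathbb R^q$, and suppose its support has an interior point. Let the coordinates of $\Phi:U\to\mathbb R^d$ be obtained from polynomials by finitely many operations (a)–(c), performed on $U$. Then the law of $\Phi(T)$ is tame. It is algebraic if (c) is not used.*

Operation (b) covers quotients and roots. Operation (c) covers $\exp$, $\sin$, $\operatorname{erf}$ and $\tanh$. Logarithms and real powers of a positive latent coordinate are covered by writing that coordinate as $e^{T'}$. Taking $\Phi$ to be the identity shows that any law with a positive density on an open set is algebraic.

### 2.3 Identifiability from an arc

**Lemma 2.4 (Borel's theorem for tame functions).** *Let $g_1,\dots,g_N$ be tame, and suppose that $g_i-g_j$ is nonconstant whenever $i\ne j$. Then $e^{g_1},\dots,e^{g_N}$ are linearly independent over $\mathbb C$.*

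For entire functions this is due to Borel (1897), and theorems of Picard type for finitely valued functions are classical (Rémoundos, 1927). We know no reference for the form above, so the Appendix gives a full proof by the classical Wronskian method. This form is the one we need because tame functions, unlike entire functions, are preserved by a tanh layer.

**Lemma 2.5.** *Let $x$ be a tame arc with affine hull $\mathcal A$, and let $\Psi(y)=\tanh(Wy+b)$ be a layer. Then $\Psi\circ x$ is a tame arc, and its affine hull contains $\Psi(\mathcal A)$.*

*Proof.* Tameness follows from Lemma 2.2. For the second claim, we must show that if

$$
F=c+\sum_i w_i\tanh\ell_i\qquad(\ell_i\text{ affine})
$$

vanishes on the arc, then it vanishes on $\mathcal A$. Choose affine coordinates $\xi$ on $\mathcal A$. Clearing denominators and collecting terms gives, on $\mathcal A$,

$$
F\cdot\prod_i\big(1+e^{2\ell_i}\big)=\sum_\mu c_\mu e^{\mu\cdot\xi},
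$$

a finite sum over distinct real vectors $\mu$.

Along the arc, the functions $\mu\cdot\xi(t)$ are tame. Their differences are nonconstant, because the arc lies in no hyperplane of $\mathcal A$. By Lemma 2.4, every $c_\mu$ is zero. The product is positive, so $F=0$ on $\mathcal A$. ∎

**Theorem 2.6 (Identity theorem).** *Two tanh networks of the same depth, with arbitrary widths and weights, that agree on a tame arc agree on its affine hull.*

*Proof.* Placing the networks side by side writes their difference as one network $f$ of depth $L$. Let $\mathcal A_l$ be the affine hull of the arc $h^l\circ x$.

By Lemma 2.5 and induction, each of these arcs is tame, and layer $l$ maps $\mathcal A_{l-1}$ into $\mathcal A_l$. Hence $h^L(\mathcal A_0)\subset\mathcal A_L$. The output map is affine and vanishes on the arc $h^L\circ x$, so it vanishes on $\mathcal A_L$. Therefore $f=0$ on $\mathcal A_0$. ∎

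**Assumption 2.7.** The law of $X$ is tame and $\operatorname{Cov}(X)$ is nonsingular.

Let $R(\alpha)=\mathbb E(Y-f_\alpha(X))^2$, and let $\mathcal H^*$ be its set of minimizers in $\mathcal W$. Write $\alpha^\circ$ for the result of setting $\alpha^{[k]}=0$ for all $k\notin S$.

**Lemma 2.8.** *Under Assumption 2.7:*

- *(i) $\mathcal H^*=\{\alpha\in\mathcal W:f_\alpha=f_{\alpha^*}\text{ on }\mathbb R^d\}$.*
- *(ii) There is $c_0>0$ such that $\|\alpha^{[k]}\|\ge c_0$ for all $\alpha\in\mathcal H^*$ and $k\in S$.*
- *(iii) If $\alpha\in\mathcal H^*$, then $\alpha^\circ\in\mathcal H^*$.*
- *(iv) If $\alpha^*$ is minimal, then every $\alpha\in\mathcal H^*$ is irreducible and satisfies $\alpha=\alpha^\circ$.*

*Proof.* We have $R(\alpha)-\sigma^2=\mathbb E(f_\alpha(X)-f_{\alpha^*}(X))^2$. So $\alpha\in\mathcal H^*$ exactly when the two networks agree on the support of $X$. The support contains a tame arc with affine hull $\mathbb R^d$, and Theorem 2.6 gives (i).

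By (i), $\alpha^{[k]}\neq0$ for $\alpha\in\mathcal H^*$ and $k\in S$. Compactness gives (ii). Also by (i), the value of $f_\alpha$ does not change when the non-significant inputs are set to zero. This is (iii).

For (iv), a reducible network can lose a node without changing its map, which contradicts minimality. Next suppose $W^1_{ik}\ne0$ for some $k\notin S$. Substitute for $x_k$ the affine function of the other inputs that makes the pre-activation of node $i$ vanish. The result is a network with the same map in which node $i$ can be deleted. This again contradicts minimality. ∎

Thus, for minimal networks, our notion of significance agrees with the one defined through the weights by Dinh and Ho (2020a).

## 3 The selection procedure

We use the two-step estimators of Dinh and Ho (2020a) without modification. Let $R_n(\alpha)=\frac1n\sum_i(Y_i-f_\alpha(X_i))^2$.

**Step 1.** Compute

$$
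\bar\alpha_n\in\operatorname*{argmin}_{\alpha\in\mathcal W}\ R_n(\alpha)+\lambda_n\sum_{k=1}^d\|\alpha^{[k]}\| .
$$

This is the ERM if $\lambda_n=0$ and the Group Lasso if $\lambda_n>0$.

**Step 2.** For a fixed $\gamma>0$, compute the Adaptive Group Lasso estimate

$$
\check\alpha_n\in\operatorname*{argmin}_{\alpha\in\mathcal W}\ R_n(\alpha)+\zeta_n\sum_{k=1}^d\frac{\|\alpha^{[k]}\|}{\|\bar\alpha_n^{[k]}\|^\gamma}.
$$

A column with $\bar\alpha_n^{[k]}=0$ is held at zero and left out of the sum. Our results hold for any choice of minimizers.

## 4 Consistent feature selection without a density

### 4.1 Convergence of the initial estimate

The partial derivatives of the squared loss are square integrable and Lipschitz in $\alpha\in\mathcal W$, with a square-integrable Lipschitz constant. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7). It follows that

$$
\Delta_n:=\sup_{\mathcal W}\|\nabla R_n-\nabla R\|=O_P(n^{-1/2}),\qquad \Lambda_n:=\sup_{\mathcal W}\|\nabla R_n\|=O_P(1).
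$$

Since $X$ is bounded, $R$ is real analytic. The Łojasiewicz inequality on the compact cube $\mathcal W$ (Bierstone and Milman, 1988, Theorem 6.4) gives $c>0$ and $\nu\ge2$ such that

$$
R(\alpha)-\sigma^2\ge c\operatorname{dist}(\alpha,\mathcal H^*)^\nu\qquad\text{for all }\alpha\in\mathcal W. \tag{4.1}
$$

Put $r_n=(n^{-1/2}+\lambda_n)^{1/(\nu-1)}$.

**Assumption 4.1.** We have $\lambda_n\to0$, and either $\lambda_n\ge n^{-1/2}$ or $\alpha^*$ is minimal.

**Theorem 4.2.** *Under Assumptions 2.7 and 4.1, $\operatorname{dist}(\bar\alpha_n,\mathcal H^*)=O_P(r_n)$, and $\|\bar\alpha_n^{[k]}\|=O_P(r_n)$ for every $k\notin S$.*

*Proof.* Let $\beta$ be a point of $\mathcal H^*$ nearest to $\bar\alpha_n$, and let $\delta=\|\bar\alpha_n-\beta\|$. By (4.1) and the mean value theorem,

$$
R_n(\bar\alpha_n)-R_n(\beta)\ge c\delta^\nu-\Delta_n\delta. \tag{4.2}
$$

The sum of the column norms is $\sqrt d$-Lipschitz. Optimality of $\bar\alpha_n$ therefore gives $c\delta^\nu\le(\Delta_n+\sqrt d\,\lambda_n)\delta$, which proves the first claim.

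If $\alpha^*$ is minimal, the second claim follows from Lemma 2.8(iv). Otherwise, compare $\bar\alpha_n$ with $\beta^\circ$. Lemma 2.8 gives $R_n(\beta^\circ)=R_n(\beta)$, so by (4.2),

$$
\lambda_n\sum_{k\notin S}\|\bar\alpha_n^{[k]}\|
\le R_n(\beta)-R_n(\bar\alpha_n)+\lambda_n\sum_{k\in S}\big(\|\beta^{[k]}\|-\|\bar\alpha_n^{[k]}\|\big)
\le(\Delta_n+\sqrt d\,\lambda_n)\delta .
$$

Divide by $\lambda_n\ge n^{-1/2}$ to conclude. ∎

### 4.2 Selection consistency

**Theorem 4.3.** *Suppose Assumptions 2.7 and 4.1 hold, $\zeta_n\to0$, and $\zeta_nr_n^{-\gamma}\to\infty$. Then $\check\alpha_n$ is consistent for feature selection. Moreover, $f_{\check\alpha_n}\to f_{\alpha^*}$ in probability, uniformly on compact subsets of $\mathbb R^d$.*

*Proof.* With probability tending to one, $\|\bar\alpha_n^{[k]}\|\ge c_0/2$ for all $k\in S$. On this event, $(\alpha^*)^\circ$ is feasible in Step 2 and its penalty is $O(\zeta_n)$. Hence

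$$
R(\check\alpha_n)-\sigma^2\le\Delta_n\operatorname{diam}\mathcal W+O(\zeta_n).
$$

By (4.1), $\operatorname{dist}(\check\alpha_n,\mathcal H^*)\to0$ in probability. Lemma 2.8(i) gives the convergence of $f_{\check\alpha_n}$. Lemma 2.8(ii) shows that all of $S$ is selected with probability tending to one.

Now suppose $k\notin S$ and $\check\alpha_n^{[k]}\ne0$. Setting this column to zero cannot lower the objective, so $\zeta_n\|\bar\alpha_n^{[k]}\|^{-\gamma}\le\Lambda_n$. By Theorem 4.2, this event has probability tending to zero. ∎

We can now answer the question of the introduction.

**Theorem 4.4 (Main theorem).** *Let the law of $X$ be tame, and fix any depth and widths. The following are equivalent.*

- *(i) $\operatorname{Cov}(X)$ is nonsingular.*
- *(ii) The Group Lasso + Adaptive Group Lasso, with $\lambda_n=n^{-1/2}$ and $\zeta_n=1/\log n$, is consistent for every $\alpha^*\in\mathcal W$.*
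- *(iii) Some procedure is consistent for every $\alpha^*\in\mathcal W$.*

*Under (i), the ERM + Adaptive Group Lasso with $\zeta_n=1/\log n$ is also consistent for every minimal $\alpha^*$.*

*Proof.* For both initial estimates, $r_n$ decays like a power of $n$. So Theorem 4.3 proves (i)⇒(ii) and the last assertion. The implication (ii)⇒(iii) is trivial.

If (i) fails, then $a\cdot X=a_0$ almost surely for some $a\ne0$. Choose $k$ with $a_k\neq0$, and choose $j\ne k$. Let $g$ be the $L$-fold composition of $\tanh$. For small $\varepsilon>0$, both

$$
g(\varepsilon x_j)\qquad\text{and}\qquad g\big(\varepsilon x_j+\varepsilon^2(a\cdot x-a_0)\big)
$$

are networks with weights in $\mathcal W$. They generate the same law of $(X,Y)$, but input $k$ is significant only for the second. So (iii) fails. ∎

### 4.3 The parametric rate for algebraic relations

We use two further results.

- **Ax (1971).** Let $z_1,\dots,z_i$ be analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_i,e^{z_1},\dots,e^{z_i})$ has transcendence degree at least $i+1$ over $\mathbb C$.
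- **Fukumizu (1996) for $L=1$; Grohs and Trödler (2026, Theorem 1.3) for all $L$.** If $\alpha$ is irreducible, the derivatives $\partial f_\alpha/\partial\alpha_j$ are linearly independent as functions on $\mathbb R^d$.

**Lemma 4.5.** *Let $x$ be an algebraic arc with affine hull $\mathbb R^d$, and let $\alpha,\theta\in\mathbb R^D$. If $\theta\cdot\nabla_\alpha f_\alpha$ vanishes on the arc, then it vanishes on $\mathbb R^d$.*

*Proof.* List the doubled pre-activations $y_1,y_2,\dots$ of the hidden nodes, layer by layer, as functions on $\mathbb R^d$. Keep $y_j$ if it is not a rational linear combination of those already kept plus a constant.

Divide the kept functions by a common integer to obtain $z_1,\dots,z_r$. Choose this integer so that each $y_j$ is a constant plus an *integer* combination of the $z_i$ kept up to position $j$. Put $E_i=e^{z_i}$. The output $(e^{y_j}-1)/(e^{y_j}+1)$ of node $j$ is then a rational function of the corresponding $E_i$, with positive denominator.

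Let $\mathcal M_i$ be the vector space of functions

$$
\frac{Q_0+x_1Q_1+\dots+x_dQ_d}{Q},
$$

where $Q,Q_0,\dots,Q_d$ are real polynomials in $E_1,\dots,E_i$ and $Q>0$ on $\mathbb R^d$. Then $z_i\in\mathcal M_{i-1}$. The chain rule and $\tanh'=1-\tanh^2$ give $\theta\cdot\nabla_\alpha f_\alpha\in\mathcal M_r$.

The field $K=\mathbb C(x_1(t),\dots,x_d(t))$ has transcendence degree one. We prove two statements by induction on $i$.

- $(A_i)$ On the arc, $E_1,\dots,E_i$ are algebraically independent over $K$.
- $(B_i)$ An element of $\mathcal M_i$ that vanishes on the arc vanishes on $\mathbb R^d$.

Statement $(A_0)$ is empty. Assume $(A_i)$. The numerator of an element of $\mathcal M_i$ is a polynomial in $E_1,\dots,E_i$ whose coefficients are affine in $x$. If it vanishes on the arc, so does each coefficient. The arc spans $\mathbb R^d$, so each coefficient is zero. This proves $(B_i)$.

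Assume $(B_{i-1})$. A nontrivial rational relation modulo constants among $z_1,\dots,z_i$ on the arc would then hold on $\mathbb R^d$, contrary to their choice. So Ax's theorem applies. The field in that theorem lies in $K(E_1,\dots,E_i)$, which therefore has transcendence degree at least $i+1$. This proves $(A_i)$.

The lemma follows from $(B_r)$. ∎

**Theorem 4.6.** *Let the law of $X$ be algebraic with nonsingular covariance, and let $\alpha^*$ be minimal. Then the Fisher information is positive definite at every point of $\mathcal H^*$, and (4.1) holds with $\nu=2$. Consequently, the ERM lies within $O_P(n^{-1/2})$ of $\mathcal H^*$, and the ERM + Adaptive Group Lasso is consistent whenever $\zeta_n\to0$ and $n^{\gamma/2}\zeta_n\to\infty$.*

*Proof.* At $\alpha\in\mathcal H^*$ we have $\nabla R=0$ and

$$
\theta^\top\nabla^2R(\alpha)\,\theta=2\,\mathbb E\big(\theta\cdot\nabla_\alpha f_\alpha(X)\big)^2 .
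$$

This quadratic form is $2\sigma^2$ times the Fisher information. If it vanishes at $\theta$, Lemma 4.5 gives $\theta\cdot\nabla_\alpha f_\alpha=0$ on $\mathbb R^d$. By Lemma 2.8(iv), $\alpha$ is irreducible, so $\theta=0$.

The points of the compact set $\mathcal H^*$ are therefore isolated, and $R$ grows quadratically near each of them. Away from them, $R-\sigma^2$ is bounded below by a positive constant. Hence $\nu=2$ is admissible, and Theorems 4.2 and 4.3 give the rest. ∎

## 5 Examples

The following examples mark the limits of the results. In each, $T$ is uniform on $[1,2]$ and $\operatorname{Cov}(X)$ is nonsingular.

**Finiteness of the number of branches cannot be dropped.** Let $X=(\log T,\log(1+T))$, so that $X_2$ is the softplus of $X_1$. Both coordinates continue along every path in $\mathbb C\setminus\{0,-1\}$, but with infinitely many branches. Since $\tanh(\frac12\log y)=\frac{y-1}{y+1}$,

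$$
\tanh\frac{X_2}{2}=\frac{T}{T+2}=\frac12+\frac12\tanh\frac{X_1-\log2}{2}.
$$

Two minimal one-node networks with disjoint input supports thus generate the same data. No procedure is consistent for both.

**Analyticity of the activation is not enough.** For the algebraic input $X=(T,1/T)$, we have $\arctan X_1=\frac\pi2-\arctan X_2$. So Theorem 4.4 does not extend to the general analytic networks of Dinh and Ho (2020b).

**The depths in Theorem 2.6 must be equal.** For $X=(T,\tanh T)$, we have $\tanh X_2=\tanh\tanh X_1$.

**Transcendental relations can slow the rate.** The law of $X=(\log T,T,\dots,T^{d-1})$ is tame, so Theorem 4.4 applies. For small $\varepsilon\ge0$, consider the one-node networks

$$
f_\varepsilon(x)=\frac1{1+\varepsilon}\left[\tanh\left(\frac{x_1+\log(1+\varepsilon)}2+\frac12\sum_{j=1}^{d-1}\frac{\varepsilon^jx_{j+1}}j\right)-\varepsilon\right].
$$

At $x=X$, the sum equals $-\log(1-\varepsilon T)+O(\varepsilon^d)$. We also have

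$$
\tanh\left(\frac12\log\frac{(1+\varepsilon)T}{1-\varepsilon T}\right)=(1+\varepsilon)\frac{T-1}{T+1}+\varepsilon .
$$

It follows that $f_\varepsilon(X)-f_0(X)=O(\varepsilon^d)$, although the weight on $x_2$ has moved by $\varepsilon/2$. For the generating network $f_0$, the exponent in (4.1) must therefore satisfy $\nu\ge2d$.

The Kullback–Leibler divergence between the two samples is $O(n\varepsilon^{2d})$. By Le Cam's two-point argument, the weights cannot be estimated faster than $n^{-1/(2d)}$ uniformly near $f_0$. So Theorem 4.6 fails for general tame laws.

## Discussion and future work

For tame inputs, affine relations are the only obstruction to consistent feature selection with tanh networks. Noisy observations along one short arc determine which inputs the network reads, and also its values away from the arc.

These conclusions are model-based. They concern global minimizers in a correctly specified model, and they give no bound on the constant in (4.1). A wide network can closely imitate one feature by means of another, so the sample size required may be very large. Bounding it in terms of the width and the degree of an algebraic relation is a natural next step.

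Discrete features are not covered, since they are constant along arcs. We also do not know whether the identity theorem holds when the fitted network, rather than the decoder, uses GELU or SiLU.

## Appendix A: Proofs

### A.1 Lemma 2.2

Polynomials are clearly tame, and (a) follows by working on a common covering $\mathcal S$. For the other parts, note that $\pi$ is proper. So if $Z\subset\mathcal S$ is closed and discrete, then $E\cup\pi(Z)$ is closed and countable.

For (b), take a relation of least degree with tame coefficients. It is irreducible over the fraction field of the ring of tame functions. The product of its leading coefficient and its discriminant is therefore a nonzero holomorphic function on $\mathcal S$. Add the projection of its zero set to $E$. The roots are now simple, so they continue along every path and have finitely many branches.

For (c), we may assume that $g$ is nonconstant. The points of $\mathcal S$ that $g$ maps to poles of $\psi$ form a closed discrete set. Add its projection to $E$. ∎

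### A.2 Lemma 2.3

Choose an open ball $O\subset U$ contained in the support of $T$. Then $\Phi(O)$ lies in the support of $\Phi(T)$. An affine function that vanishes on $\Phi(O)$ vanishes on $\Phi(U)$, by analyticity. So $\Phi(O)$ and that support have the same affine hull.

Choose points of $O$ whose images form an affine basis of this hull. For each use of (b), choose also a point of $O$ at which some coefficient $a_i$ is nonzero. Join all these points by a polygonal path $[0,1]\to O$.

The Bernstein polynomials of this path stay in the convex set $O$ and converge to the path uniformly. The conditions on the chosen points are open. Hence there is a polynomial path $p$ such that $\Phi\circ p$ spans the hull and no equation used in (b) becomes trivial along $p$.

By Lemma 2.2, $\Phi\circ p$ is tame on $(0,1)$. If only (a) and (b) occur, it is algebraic. ∎

### A.3 Lemma 2.4

Suppose there is a linear relation, and take one with the fewest terms. Dividing by one term and absorbing the coefficients into the exponents gives

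$$
e^{G_1}+\dots+e^{G_k}=1, \tag{A.1}
$$

where $k\ge1$, the $G_j$ are tame and nonconstant, and the $e^{G_j}$ are linearly independent. Regard the $G_j$ as holomorphic functions on a connected covering $\pi:\mathcal S\to\hat{\mathbb C}\setminus E$ with $m$ sheets. Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $\rho$ or $\eta$.

**Step 1: an isolated singularity.** Let $P_j(\tau,y)=\prod(y-G(\tau))$, where $G$ runs over the distinct germs of $G_j$ at $\tau$. The coefficients of $P_j$ are single-valued and holomorphic off $E$. Its discriminant is not identically zero.

Let $E_0\subset E$ be the set of points near which some coefficient of some $P_j$ has no holomorphic extension. This set is compact and countable. It is nonempty, since otherwise Liouville's theorem would make the coefficients, and hence the $G_j$, constant. By Baire's theorem, $E_0$ has an isolated point. After a Möbius change of $\tau$, this point is $\infty$, and all the coefficients are holomorphic on

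$$
\Omega=\{1/4<|\tau|<\infty\}.
$$

Let $Z(\tau)$ be the set of roots of $P_1(\tau,\cdot),\dots,P_k(\tau,\cdot)$. For $\rho\ge0$, put

$$
M(\rho)=\max\Big(3,\ \max\big\{|y|:y\in Z(\tau),\ \tfrac12\le|\tau|\le e^\rho\big\}\Big).
$$

On this annulus, the coefficients are bounded by $(2M(\rho))^m$. One of them has a positive power of $\tau$ in its Laurent series. Cauchy's inequality therefore gives

$$
M(\rho)\ge ce^{\rho/m}. \tag{A.2}
$$

We will use the following fact twice. If $\varphi$ is continuous and subharmonic near the roots, then $\tau\mapsto\max_{y\in Z(\tau)}\varphi(y)$ is subharmonic. Indeed, it is continuous, and it is subharmonic off the discrete zero set of the discriminants, since there the roots are locally holomorphic. In particular,

$$
u(\tau)=\max\Big(0,\ \max_{y\in Z(\tau)}\operatorname{Re}y\Big)
$$

is subharmonic on $\Omega$.

**Step 2: the real parts are small on average.** Consider (A.1) and its first $k-1$ derivatives in $\tau$. They form a linear system for $e^{G_1},\dots,e^{G_k}$ whose entries are polynomials in the derivatives of the $G_j$. Its determinant is the Wronskian of the $e^{G_j}$ divided by their product, and so is not identically zero.

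Solve the system by Cramer's rule. Then eliminate the derivatives of the $G_i$ by repeated use of

$$
G_i'=-\frac{\partial_\tau P_i(\tau,G_i)}{\partial_yP_i(\tau,G_i)},
$$

whose denominator is not identically zero. We obtain

$$
Ve^{G_j}=U_j\quad\text{on }\mathcal S,\qquad V\not\equiv0 .
$$

Here $V$ and the $U_j$ are fixed polynomials in the $G_i$, the coefficients of the $P_i$, and finitely many derivatives of those coefficients.

Let $0<\eta\le1$. Cauchy's estimates on discs of radius $\eta/2$ show that, over $1\le|\tau|\le e^\rho$,

$$
|V|,\ |U_j|\le\Gamma:=\big(M(\rho+\eta)/\eta\big)^C .
$$

Let $N(\tau)$ be the product of $V$ over the $m$ sheets. It is holomorphic on $\Omega\setminus E$, locally bounded on $\Omega$, and not identically zero. Closed countable sets are removable for bounded holomorphic functions, so $N$ is holomorphic on $\Omega$.

On every sheet over the annulus, $|N|e^{\operatorname{Re}G_j}\le\Gamma^m$ and $|N|\le\Gamma^m$. Hence

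$$
u\le m\log\Gamma-\log|N|\qquad\text{for }1\le|\tau|\le e^\rho .
$$

The mean of $\log|N|$ over $|\tau|=e^s$ is a finite convex function of $s$. It is therefore at least $-C(1+s)$ for $s\ge0$. We conclude that

$$
\frac1{2\pi}\int_0^{2\pi}u(e^{s+i\vartheta})\,d\vartheta\le C\Big(1+\rho+\log\frac{M(\rho+\eta)}\eta\Big)\qquad(0\le s\le\rho). \tag{A.3}
$$

**Step 3: from real parts to moduli.** Let $\rho\ge1$ and $|\tau|=e^{\rho+\eta}$. The disc of radius $\eta|\tau|/2$ about $\tau$ lies in the annulus with radii $(1\pm\eta/2)|\tau|$. This annulus has $8/\eta$ times the area of the disc, and its radii lie in $[1,e^{\rho+2\eta}]$.

Since $u$ is nonnegative and subharmonic, (A.3) with $\rho+2\eta$ in place of $\rho$ gives

$$
u(\tau)\le A:=\frac C\eta\Big(\rho+\log\frac{M(\rho+3\eta)}\eta\Big).
$$

Enlarge $C$ so that $A\ge2M(0)$. By the maximum principle, $u\le A$ throughout $1\le|\tau|\le e^{\rho+\eta}$.

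Now let $\varphi(y)=|y/(2A-y)|$. At the roots, $\varphi\le1$ over this annulus, and $\varphi\le1/3$ over the unit circle. The maximum principle gives, for $1\le|\tau|\le e^\rho$ and $y\in Z(\tau)$,

$$
\varphi(y)\le\frac13+\frac23\,\frac{\log|\tau|}{\rho+\eta}\le1-\frac{\eta}{3\rho}.
$$

Since $|y|\le\varphi(y)(2A+|y|)$, we get $|y|\le6A\rho/\eta$. The roots over $\frac12\le|\tau|\le1$ are bounded by $M(0)\le A$. Thus

$$
M(\rho)\le\frac{C\rho}{\eta^2}\Big(\rho+\log\frac{M(\rho+3\eta)}\eta\Big)\qquad(\rho\ge1,\ 0<\eta\le1). \tag{A.4}
$$

**Step 4: the contradiction.** Take $\eta=1/\log M(\rho)$. There are arbitrarily large $\rho$ for which

$$
\log M(\rho+3\eta)\le2\log M(\rho).
$$

Otherwise, starting from a large $\rho_0$, the sequence $\rho_{i+1}=\rho_i+3/\log M(\rho_i)$ would satisfy $\log M(\rho_i)\ge2^i$. It would then be bounded while $M(\rho_i)\to\infty$, which is impossible.

By (A.2), $\rho\le C\log M(\rho)$. At the values of $\rho$ just found, (A.4) therefore becomes

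$$
M(\rho)\le C\big(\log M(\rho)\big)^4 .
$$

This is impossible for large $\rho$, since $M(\rho)\to\infty$ by (A.2). ∎
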